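# A Direct Proof of the Coderivative Characterization of Nearly Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Nghia, Pham and Tran showed that a locally hypomonotone mapping in $\mathbb{R}^n$ with locally closed graph is nearly strongly monotone with modulus $\kappa>0$ exactly when its limiting coderivative is positive definite with the same modulus. We give a short proof from the definition of the normal cone. The idea is to minimize a Rayleigh-type quotient over secants of the graph: Fermat's rule turns the worst secant direction into a limiting normal with the same slope. No resolvent, coderivative calculus or criterion for the Aubin property is needed. The range condition in the theorem is read locally, as the original proof also requires. An example shows that one implication fails otherwise.

**Keywords** Nearly strong monotonicity · Limiting coderivative · Positive definiteness · Hypomonotonicity · Strong metric regularity

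**Mathematics Subject Classification (2020)** Primary 49J53 · Secondary 49J52, 47H05

## 1 Introduction

Local monotonicity properties of set-valued mappings underlie much of the stability theory of optimization and variational problems. They compare pairs of points on a graph, so one would like to test them by a generalized derivative, preferably at a single point.

Poliquin and Rockafellar [9] found that the limiting coderivative of a maximally monotone mapping is positive semidefinite, and Chieu et al. [1] obtained converses under hypomonotonicity. Mordukhovich and Nghia [7] characterized local strong maximal monotonicity by hypomonotonicity together with a coderivative inequality on a neighborhood. Further neighborhood criteria are due to Khanh et al. [4] and Garrido [2]. For locally maximally hypomonotone mappings, Gfrerer and Outrata [3, Section 7] relate strong metric regularity to subspaces contained in the graphs of generalized derivatives.

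Nghia, Pham and Tran [8] showed by an example that the coderivative inequality at one point does not imply local monotonicity. Their main result [8, Theorem 3.6] identifies what it does characterize for a locally hypomonotone mapping $T$ with locally closed graph, namely *nearly strong monotonicity*. The only proof we know is theirs. To establish sufficiency, they compute the coderivative of a shifted inverse $(T+s\mathbb{I}-s\bar x)^{-1}$ and apply the Mordukhovich criterion with its exact Lipschitzian bound [6, Theorem 4.10]. They then extract a single-valued localization, sharpen its Lipschitz constant, and tune two parameters. A second use of the criterion gives the range condition.

We work with the desired inequality itself. It is a lower bound on the quotient
$$
\frac{\langle v_1-v_2,u_1-u_2\rangle+\varepsilon\|v_1-v_2\|^2}{\|u_1-u_2\|^2},\qquad (u_1,v_1),(u_2,v_2)\in\operatorname{gph}T,
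$$
so we minimize this quotient and write down the optimality condition. The $\varepsilon$-term makes a minimizing direction exist. The negative gradient there is a limiting normal, and hypomonotonicity keeps that normal from degenerating. The range condition follows from one more use of Fermat's rule. For necessity we keep the test direction of [8] and shorten the estimate by completing a square first.

Section 2 fixes notation. Section 3 proves the theorem and derives strong metric regularity from the same argument. Section 4 concludes.

## 2 Preliminaries

Our notation follows [6, 8, 10]. All spaces, including products, carry the Euclidean norm, and $\mathbb{B}_\delta(x)$ is the closed ball with center $x$ and radius $\delta$.

The *regular normal cone* $\widehat N(x;\Omega)$ to a set $\Omega$ at $x\in\Omega$ consists of the vectors $y$ with
$$
\langle y,x'-x\rangle\le o(\|x'-x\|)\quad\text{as } x'\to x \text{ in }\Omega .
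$$
It is unchanged when $\Omega$ and $x$ are translated or dilated together. The *limiting normal cone* $N(x;\Omega)$ consists of all limits of vectors $y_k\in\widehat N(x_k;\Omega)$ with $x_k\to x$ in $\Omega$. If $x$ is a local minimizer of $\varphi$ over $\Omega$ and $\varphi$ is differentiable at $x$, then a first-order expansion gives *Fermat's rule*
$$
-\nabla\varphi(x)\in\widehat N(x;\Omega). \tag{2.1}
$$

For $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ we write $\operatorname{gph}T:=\{(u,v)\mid v\in T(u)\}$ and $T(U):=\bigcup_{u\in U}T(u)$. The *limiting coderivative* of $T$ at $(u,v)\in\operatorname{gph}T$ is
$$
D^*T(u|v)(w):=\{z\in\mathbb{R}^n\mid (z,-w)\in N((u,v);\operatorname{gph}T)\}.
$$
Replacing $N$ by $\widehat N$ gives the *regular coderivative* $\widehat D^*T(u|v)$.

The graph of $T$ is *closed around* $(\bar x,\bar v)\in\operatorname{gph}T$ if $\operatorname{gph}T\cap\mathbb{B}_\delta(\bar x,\bar v)$ is closed for some $\delta>0$. The mapping $T$ is *strongly metrically regular* around $(\bar x,\bar v)$ if, for some neighborhood $U\times V$ of this point, $v\mapsto T^{-1}(v)\cap U$ is a single-valued Lipschitz mapping on all of $V$. In that case $\operatorname{lip}T^{-1}(\bar v,\bar x)$ denotes the infimum of the Lipschitz constants of such localizations.

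## 3 Positive Definiteness of Limiting Coderivative and Nearly Strong Monotonicity

For two points $(u_1,v_1),(u_2,v_2)\in\operatorname{gph}T$ we abbreviate $\Delta u:=u_1-u_2$ and $\Delta v:=v_1-v_2$.

**Definition 3.1 (local monotonicity properties)** Let $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ and $(\bar x,\bar v)\in\operatorname{gph}T$.

- $T$ is LOCALLY HYPOMONOTONE around $(\bar x,\bar v)$ with constant $r>0$ if any two points of $\operatorname{gph}T$ in some neighborhood of $(\bar x,\bar v)$ satisfy
$$
\langle\Delta v,\Delta u\rangle\ge-r\|\Delta u\|^2. \tag{3.1}
$$
- $T$ is NEARLY STRONGLY MONOTONE around $(\bar x,\bar v)$ with modulus $\kappa>0$ if for each $\varepsilon>0$ there is an open neighborhood $U\times V$ of $(\bar x,\bar v)$ such that $V\subset T(U)$ and any two points of $\operatorname{gph}T\cap(U\times V)$ satisfy
$$
\langle\Delta v,\Delta u\rangle\ge\kappa\|\Delta u\|^2-\varepsilon\|\Delta v\|^2. \tag{3.2}
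$$

In [8], inequality (3.2) is imposed on a ball $\mathbb{B}_\delta(\bar x,\bar v)$, and the range condition is printed as $\mathbb{B}_\delta(\bar v)\subset\operatorname{dom}T^{-1}$. The preimages must be understood to lie where (3.2) holds, for the following reason.

*Example 3.2* **(the range condition must be local)** Let $n=1$, $\operatorname{gph}T=\{(0,0)\}\cup(\{1\}\times\mathbb{R})$ and $(\bar x,\bar v)=(0,0)$. The graph is closed and $\operatorname{dom}T^{-1}=\mathbb{R}$. The origin is isolated in the graph, so (3.1) and (3.2) hold near it. Yet $D^*T(0|0)(w)=\mathbb{R}$ for all $w$, so the coderivative is not positive definite.

Definition 3.1 loses nothing in either direction. It implies the printed condition. It also includes, as the case $U=\mathbb{R}^n$, the hypothesis used in the necessity proof of [8], where (3.2) is applied to all graph points with $v_1,v_2\in\mathbb{B}_\delta(\bar v)$.

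Given $\varepsilon>0$, consider the smooth, scale-invariant function
$$
q(e,f):=\frac{\langle e,f\rangle+\varepsilon\|f\|^2}{\|e\|^2},\qquad e,f\in\mathbb{R}^n,\ e\ne0,
$$
and its lower limit along secants,
$$
m_\varepsilon:=\liminf_{\substack{(u_i,v_i)\xrightarrow{\operatorname{gph}T}(\bar x,\bar v),\ i=1,2\\ u_1\ne u_2}}q(\Delta u,\Delta v),
$$
with the convention $\inf\emptyset=+\infty$. Inequality (3.2) is trivial when $\Delta u=0$, so it holds near $(\bar x,\bar v)$ as soon as $m_\varepsilon>\kappa$. The next lemma is the core of the proof.

**Lemma 3.3 (the worst secant gives a normal)** *Let $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ have closed graph and be locally hypomonotone with constant $r$ around $(\bar x,\bar v)\in\operatorname{gph}T$, and let $0<\varepsilon<1/(4r)$. If $m_\varepsilon<+\infty$, then there are $w\neq0$ and $z\in D^*T(\bar x|\bar v)(w)$ such that*
$$
m_\varepsilon\ge\lambda+\varepsilon\lambda^2,\qquad\text{where }\lambda:=\frac{\langle z,w\rangle}{\|w\|^2}.
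$$

*Proof* Write $m:=m_\varepsilon$; by (3.1), $m\ge-r$. Choose $a_k,b_k\to(\bar x,\bar v)$ in $\operatorname{gph}T$ with $q(a_k-b_k)\to m$, and write $a_k-b_k=t_k\xi_k$ with $\xi_k=(e_k,f_k)$, $\|e_k\|=1$ and $0<t_k\to0$. The $f_k$ are bounded because $\varepsilon\|f_k\|^2-\|f_k\|\le q(\xi_k)\to m$. So we may assume that $\xi_k\to\xi=(e,f)$, where
$$
\|e\|=1\quad\text{and}\quad\langle e,f\rangle+\varepsilon\|f\|^2=m. \tag{3.3}
$$

For large $k$ the set $\{\zeta\in\mathbb{B}_{1/2}(\xi)\mid b_k+t_k\zeta\in\operatorname{gph}T\}$ is compact, contains $\xi_k$, and lies in the domain of $q$. Let $\zeta_k$ minimize $q(\zeta)+\|\zeta-\xi\|^2$ over it. Then
$$
q(\zeta_k)+\|\zeta_k-\xi\|^2\le q(\xi_k)+\|\xi_k-\xi\|^2\to m.
$$
Also $\liminf q(\zeta_k)\ge m$, since $t_k\zeta_k$ is the difference of two graph points tending to $(\bar x,\bar v)$. Hence $\zeta_k\to\xi$. The ball constraint is therefore eventually inactive, and (2.1) gives
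$$
-\nabla q(\zeta_k)-2(\zeta_k-\xi)\in\widehat N(b_k+t_k\zeta_k;\operatorname{gph}T).
$$
In the limit, $-\nabla q(\xi)\in N((\bar x,\bar v);\operatorname{gph}T)$. As $\nabla q(\xi)=(f-2me,\ e+2\varepsilon f)$, this says that
$$
z\in D^*T(\bar x|\bar v)(w)\quad\text{for}\quad z:=2me-f,\quad w:=e+2\varepsilon f.
$$

By (3.3), $\|w\|^2=1+4\varepsilon m\ge1-4\varepsilon r>0$. Thus $2\varepsilon z=\|w\|^2e-w$, and
$$
\lambda=\frac{\langle z,w\rangle}{\|w\|^2}=\frac{\langle e,w\rangle-1}{2\varepsilon}=\langle e,f\rangle .
$$
Using (3.3) again, $m=\lambda+\varepsilon\|f\|^2\ge\lambda+\varepsilon\lambda^2$. $\square$

For the range condition we need only a weak consequence of Mordukhovich's openness criterion [5]. The standard penalty argument proves it directly.

**Lemma 3.4 (local solvability)** *Let $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ have closed graph around $(\bar x,\bar v)\in\operatorname{gph}T$, and suppose that $0\notin D^*T(\bar x|\bar v)(w)$ for all $w\ne0$. Then $\bar v\in\operatorname{int}T(U)$ for every neighborhood $U$ of $\bar x$.*

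*Proof* Otherwise there are $p_k\to\bar v$ with $p_k\notin T(U)$. Take $\delta>0$ such that $\mathbb{B}_\delta(\bar x)\subset U$ and $\operatorname{gph}T\cap\mathbb{B}_\delta(\bar x,\bar v)$ is compact. Let $(u_k,v_k)$ minimize $\|u-\bar x\|^2+\|v-p_k\|$ over this compact set. The minimum is at most $\|\bar v-p_k\|$, so $(u_k,v_k)\to(\bar x,\bar v)$. Moreover $v_k\ne p_k$, because $v_k\in T(U)$. For large $k$, (2.1) gives
$$
-2(u_k-\bar x)\in\widehat D^*T(u_k|v_k)(w_k),\qquad w_k:=\frac{v_k-p_k}{\|v_k-p_k\|}.
$$
A cluster point $w$ of $(w_k)$ satisfies $\|w\|=1$ and $0\in D^*T(\bar x|\bar v)(w)$, a contradiction. $\square$

**Theorem 3.5 (coderivative characterization of nearly strong monotonicity,** [8, Theorem 3.6]**)** *Let $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ have closed graph and be locally hypomonotone around $(\bar x,\bar v)\in\operatorname{gph}T$. For every $\kappa>0$ the following are equivalent:*

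**(i)** *$T$ is nearly strongly monotone around $(\bar x,\bar v)$ with modulus $\kappa$, in the sense of Definition 3.1.*

**(ii)** *$\langle z,w\rangle\ge\kappa\|w\|^2$ for all $w\in\mathbb{R}^n$ and $z\in D^*T(\bar x|\bar v)(w)$.*

*Proof* [**(ii)**$\Rightarrow$**(i)**] It suffices to consider $0<\varepsilon<1/(4r)$, with $r$ as in (3.1). By (ii) and Lemma 3.3, $m_\varepsilon\ge\kappa+\varepsilon\kappa^2>\kappa$. Hence (3.2) holds on some open neighborhood $U\times V$ of $(\bar x,\bar v)$. By (ii) and Lemma 3.4, we can shrink $V$ so that $V\subset T(U)$.

[**(i)**$\Rightarrow$**(ii)**] Fix $\varepsilon>0$, take $U\times V$ from (i), and put $L:=\sqrt{1+4\kappa\varepsilon}$. Squaring shows that (3.2) is equivalent to
$$
\|2\kappa\Delta u-\Delta v\|\le L\|\Delta v\|. \tag{3.4}
$$
Let $(u,v)\in\operatorname{gph}T\cap(U\times V)$, $z\in\widehat D^*T(u|v)(w)$ and $h:=z-2\kappa w$. For small $t>0$ there is $u_t\in U$ with $v+th\in T(u_t)$. By (3.4), $\|2\kappa(u_t-u)-th\|\le Lt\|h\|$, and in particular $u_t-u=O(t)$. The definition of a regular normal now gives
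$$
o(t)\ge2\kappa\big(\langle z,u_t-u\rangle-\langle w,th\rangle\big)=\langle z,2\kappa(u_t-u)-th\rangle+t\|h\|^2\ge t\|h\|\big(\|h\|-L\|z\|\big).
$$
Hence $\|z-2\kappa w\|\le L\|z\|$. Passing to limits, the same bound holds whenever $z\in D^*T(\bar x|\bar v)(w)$. Letting $\varepsilon\downarrow0$ yields $\|z-2\kappa w\|\le\|z\|$, which becomes (ii) after squaring. $\square$

*Remark 3.6* The quadratic penalty in Lemma 3.3 adapts to secants the familiar argument that normals to a tangent cone are limiting normals to the set; see [10, Proposition 6.27]. The passage from (3.2) to (3.4) is Minty's correspondence between monotone and nonexpansive mappings [10, Chapter 12]. The direction $h=z-2\kappa w$ is taken from [8].

The two lemmas also give both sufficient conditions for strong metric regularity stated in [8, Corollaries 3.9 and 3.11].

**Corollary 3.7 (strong metric regularity)** *Let $T$ be as in Theorem 3.5, and suppose that $\langle z,w\rangle>0$ for all $w\ne0$ and $z\in D^*T(\bar x|\bar v)(w)$. Then $T$ is strongly metrically regular around $(\bar x,\bar v)$. If assertion* (ii) *of Theorem 3.5 holds, then $\operatorname{lip}T^{-1}(\bar v,\bar x)\le\kappa^{-1}$.*

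*Proof* Fix $0<\varepsilon<1/(4r)$. Lemma 3.3 gives $m_\varepsilon>0$; choose $\mu\in(0,m_\varepsilon)$. By Lemma 3.4 there is a neighborhood $U\times V$ of $(\bar x,\bar v)$ with $V\subset T(U)$ on which (3.2), and hence (3.4), holds with $\mu$ in place of $\kappa$. There
$$
\|\Delta u\|\le\frac{1+\sqrt{1+4\mu\varepsilon}}{2\mu}\,\|\Delta v\|,
$$
so $v\mapsto T^{-1}(v)\cap U$ is single-valued and Lipschitz on $V$. Under (ii) we may take $\mu=\kappa$ and let $\varepsilon\downarrow0$. $\square$

*Remark 3.8* Let $T$ be as in Theorem 3.5, with $D^*T(\bar x|\bar v)$ only positive semidefinite. Lemma 3.3 then gives $m_\varepsilon\ge0>-\varepsilon$ for small $\varepsilon$. So for each $\varepsilon>0$,
$$
\langle\Delta v,\Delta u\rangle\ge-\varepsilon\big(\|\Delta u\|^2+\|\Delta v\|^2\big)\quad\text{near }(\bar x,\bar v).
$$
In [8, Corollary 3.10] this is stated without the term $\|\Delta u\|^2$. That form fails for $T(x)=-x^3$ at the origin, where it would require $x^4\le\varepsilon x^6$ for small $x$. The proof of [8, Corollary 3.11] relies on it, whereas the proof of Corollary 3.7 does not.

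## 4 Conclusion

For locally hypomonotone mappings in $\mathbb{R}^n$ with locally closed graph, and with the range condition read locally, the characterization of [8] follows with its exact modulus from compactness and Fermat's rule. The proof also explains the form of the result. The term $\varepsilon\|\Delta v\|^2$ prevents minimizing secants from becoming vertical, and hypomonotonicity is needed only to ensure that the resulting normal has $w\ne0$. The argument uses compactness throughout and so is confined to finite dimensions, as is the theorem in [8].
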